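\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\title{Competitive measurement-feedback control\\ against all noncausal LTI controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In measurement-feedback control no offline controller is best on every disturbance, so regret-optimal designs fix one benchmark in advance. We show that when the sensor noise is random, one online controller can compete with all noncausal linear time-invariant (LTI) controllers at once. We consider a known stabilizable and detectable LTI system with spectral radius at most one, positive definite costs, and an invertible disturbance matrix. The disturbance is an arbitrary sequence of length $T$, fixed in advance, and the sensor noise is independent and sub-Gaussian with known parameters. We construct an efficient online controller whose expected cost is $O((1+\OPT)\log T)$, where $\OPT$ is the expected cost of the best noncausal LTI controller for that disturbance. If the noise is Gaussian and the system has an eigenvalue on the unit circle, then the factor $\log T$ is optimal, and every linear online controller loses a factor $\Omega(T^{2/5})$. For time-varying systems with Gaussian noise we also determine, up to explicit conditioning factors, the competitive ratio against the hardest single benchmark. It is given by the logarithm of the open-loop gain for linear benchmarks, and by a channel capacity for nonlinear ones.
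\end{abstract}

\section{Introduction}
A feedback controller with noisy sensors must decide how much of what it sees to believe. Acting on the measurements suppresses the disturbance $w$, but it also feeds the sensor noise $v$ into the system. The right compromise depends on the disturbance: ideally, the controller would act only at those frequencies where the disturbance rises above the noise. The classical $H_2$ and $H_\infty$ controllers settle this question at design time, and pay for sensor noise at a constant rate even when there is nothing to reject.

Regret-optimal control seeks controllers which adapt to the disturbance, by measuring an online controller against an offline controller that can see the future. Goel and Hassibi \cite{gh21} brought this idea to measurement feedback, asking that the offline controller work from the same noisy sensors. They found that no such controller is better than all the others on every instance. They therefore selected one, the $H_2$-optimal noncausal controller, and minimized regret against it. Their bound is proportional to $\|w\|^2+\|v\|^2$, and so grows linearly with the horizon whenever the sensors are persistently noisy. They later showed that multiplicative guarantees against a clairvoyant controller are essentially unavailable when the sensor noise is adversarial \cite{gh22}.

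We return to the goal of competing with the offline controller that is best \textit{in hindsight}. We keep the disturbance arbitrary and let the sensor noise be random. The benchmark is the noncausal LTI controller with the smallest expected cost on the disturbance at hand. Its order and preview are unlimited, and it is chosen with full knowledge of $w$. The online controller thus has two handicaps: it cannot see the future, and it does not know which controller it is up against. In estimation, each of these handicaps is known to cost a logarithmic factor. We show that a single logarithm pays for both, and that it can be attained efficiently.

\subsection{Contributions of this paper}
Our first two contributions concern LTI systems with spectral radius at most one, under the assumptions of Section \ref{prelim-sec}. First, we construct an online controller whose expected cost is $O((1+\OPT(w))\log T)$ on every disturbance $w$ (Theorem \ref{main-thm}). The constant does not depend on how close the eigenvalues are to the unit circle, so the result covers integrators and undamped or lightly damped oscillators. An additional adversarial corruption of the sensors costs only a constant times its energy. The controller consists of a standard robust controller preceded by a new nonlinear filter. On signals of polynomially bounded size, this causal filter is $O(\log T)$-competitive with the best noncausal LTI smoother (Theorem \ref{filter-thm}).

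Second, we prove a matching lower bound under Gaussian noise, for every such system with an eigenvalue on the unit circle (Theorem \ref{lower-thm}). In the same setting, every linear online controller, including every time-varying one, has competitive ratio $\Omega(T^{2/5})$.

Third, we study other benchmarks in the time-varying model of \cite{gh21}, again with Gaussian noise (Theorem \ref{ltv-thm}). Up to conditioning factors, the ratio against the hardest single linear benchmark is one plus the logarithm of the open-loop gain. Against the hardest single nonlinear benchmark, it is one plus the capacity of the open-loop channel from disturbance to measurements. For an integrator these ratios are $\Theta(\log T)$ and $\Theta(T^{2/3})$.

\subsection{Related work}
The closest work is \cite{gh21} and its extension by Hajar, Sabag and Hassibi \cite{hsh23}, who reduce regret minimization against any one linear noncausal benchmark to a Nehari problem. Optimal competitive ratios are known in the full-information setting \cite{gh21c}. With adversarial sensor noise and a clairvoyant benchmark, the only competitive controller is $u=0$, whose ratio is finite only for stable systems and diverges with the open-loop gain \cite{gh22}. Simchowitz, Singh and Hazan \cite{ssh20} obtain sublinear regret under partial observation, against causal controllers with a fixed stability margin and for costs on the measured output.

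In estimation, \cite{mw09,gah11} compete online with causal filters of a fixed order. The quantity which describes our benchmark is the ideal risk of Donoho and Johnstone \cite{dj94}, who showed how to attain it offline up to a logarithm. Our grouping of frequencies into blocks of logarithmic size is borrowed from block thresholding \cite{cai99}. Fitting a convolution filter to the data is the basis of the adaptive denoisers of Juditsky and Nemirovski \cite{jn09}; see Ostrovskii \cite{ost24} for near-optimal bounds. Those estimators are fitted to a batch of data, and the bounds of \cite{ost24}, which concern signals obeying a linear recurrence, lose a factor polynomial in its order when the filter is one-sided. Regressing on reconstructed signals is familiar from extended least squares \cite{lw86}, and our log-determinant analysis follows online regression \cite{aw01}. Our lower bounds use the link between causal estimation and mutual information \cite{gsv05}, which also underlies information-theoretic forms of Bode's integral \cite{md08}.

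\section{Preliminaries} \label{prelim-sec}
Until Section \ref{ltv-sec} we study the known system
\begin{equation} \label{dynamics}
x_{t+1}=Ax_t+B_uu_t+B_ww_t, \qquad y_t=Cx_t+v_t,
\end{equation}
with $x_t,w_t\in\mathbb{R}^n$, $u_t\in\mathbb{R}^m$ and $y_t,v_t\in\mathbb{R}^p$. The cost is $\sum_t (x_t^\top Qx_t+|u_t|^2)$, where $Q\succ0$. We assume that $(A,B_u)$ is stabilizable, $(A,C)$ is detectable, $B_w$ is invertible, and $A$ has spectral radius at most one.

The signals $w$ and $v$ vanish outside a known window $0\le t<T$, where $T\ge3$. Online and offline controllers alike are charged for all time. The disturbance $w$ is an arbitrary deterministic sequence. Within the window, the entries of $v$ are independent, with mean zero and variance one; any other common variance is handled by scaling. Each entry $X$ satisfies $\E e^{sX}\le e^{\kappa^2s^2/2}$ for all $s$, for a known $\kappa\ge1$. We write $\cost(K,w)$ for the cost of a controller $K$ on $w$, averaged over the noise.

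We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the $\ell_2$ norm of a sequence or the operator norm of a matrix. The transform of a sequence is $w(\zeta)=\sum_tw_t\zeta^{-t}$. Integrals, and the measure $|S|$ of a set, refer to the uniform probability measure on the unit circle. The notation $a\lesssim b$ means $a=O(b)$, with a constant independent of $T$ and of the signals.

\subsection{Causal and noncausal controllers}
Let $J$ and $L$ be the strictly causal operators mapping $u$ and $w$ to $Cx$, and define
$$d=Lw, \qquad z=y-Ju=d+v.$$
The signal $z$ consists of the measurements that would have been recorded without control. As in the Youla parameterization, we regard a controller as a map from $z$ to $u$.

An \textit{online} controller starts at $x_0=0$ and chooses $u_t$ as a possibly nonlinear and randomized function of $z_0,\ldots,z_t$. Since it knows its own past actions, this is the same as using $y_0,\ldots,y_t$.

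A \textit{noncausal LTI} controller is any measurable frequency response with $K(\bar\zeta)=\overline{K(\zeta)}$. It acts on the doubly infinite time axis, as in \cite{hsh23}:
$$u(\zeta)=K(\zeta)z(\zeta), \qquad x(\zeta)=(\zeta I-A)^{-1}\big(B_uu(\zeta)+B_ww(\zeta)\big).$$
Its cost is $\int (x^*Qx+|u|^2)$. This class contains every well-posed LTI feedback law, and in particular the noncausal $H_2$-optimal controller.

\subsection{Robust control and competitive control}
We use two constants associated with the system. Since $Q\succ0$ and $B_w$ is invertible, there is a $\beta\ge1$ such that $|w|^2+|Cx|^2\le\beta(x^*Qx+|u|^2)$ whenever $\zeta x=Ax+B_uu+B_ww$ and $|\zeta|=1$. Every trajectory therefore satisfies
\begin{equation} \label{beta}
\|w\|^2+\|Cx\|^2\le\beta\cdot\cost.
\end{equation}
We also fix a stabilizing causal LTI controller $K_\infty$ whose closed-loop $H_\infty$ norm is at most $\gamma$, where $\gamma\ge1$. Feeding it an estimate $\tilde d$ of $d$ is the same as running it with sensor noise $\tilde d-d$, so
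\begin{equation} \label{gamma}
u=K_\infty\tilde d \quad\Longrightarrow\quad \cost\le\gamma^2\big(\|w\|^2+\|\tilde d-d\|^2\big).
\end{equation}

Let $\OPT(w)$ be the infimum of $\cost(K,w)$ over all noncausal LTI controllers $K$.

\begin{problem}[Competitive measurement-feedback control] \label{main-problem}
Find an online controller $K$ which minimizes the competitive ratio
$$\sup_w\frac{\cost(K,w)}{1+\OPT(w)}.$$
\end{problem}
\noindent The $1$ in the denominator is the expected energy of a single noise sample.

\subsection{Recursive least squares}
Given vector regressors $a_t$ and scalar targets $z_t$, recursive least squares (RLS) computes
$$V_t=I+\sum_{j<t}a_ja_j^\top,\quad \mu_t=a_t^\top V_t^{-1}\sum_{j<t}a_jz_j,\quad h_t=a_t^\top V_t^{-1}a_t,\quad \hat d_t=z_t-\frac{z_t-\mu_t}{1+h_t}.$$
Let $\mathcal{A}$ be the matrix with rows $a_t^\top$. The following standard identities hold for all data \cite{hsk99,aw01}:
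\begin{equation} \label{rls}
\sum_t\frac{(z_t-\mu_t)^2}{1+h_t}=\min_\theta\big(|\theta|^2+\|z-\mathcal{A}\theta\|^2\big),\qquad \prod_t(1+h_t)=\det(I+\mathcal{A}\mathcal{A}^\top).
\end{equation}

\begin{lemma} \label{rls-lemma}
Let $z=s+v$, where $s$ is deterministic, and let each $a_t$ be a function of $z_0,\ldots,z_{t-1}$. For every fixed $\theta$,
$$\E\|s-\hat d\|^2\le|\theta|^2+\E\|s-\mathcal{A}\theta\|^2+2\,\E\log\det(I+\mathcal{A}\mathcal{A}^\top).$$
\end{lemma}
\begin{proof}
Let $\E_t$ denote expectation given $z_0,\ldots,z_{t-1}$. Since $h/(1+h)\le\log(1+h)$,
$$\E_t(s_t-\hat d_t)^2=\frac{(s_t-\mu_t)^2+h_t^2}{(1+h_t)^2}\le\E_t\frac{(z_t-\mu_t)^2}{1+h_t}-1+2\log(1+h_t).$$
Sum over $t$, apply (\ref{rls}), and use $\E(z_t-a_t^\top\theta)^2=1+\E(s_t-a_t^\top\theta)^2$.
\end{proof}

\section{Noncausal time-invariant controllers}
Although the best noncausal LTI controller changes with the disturbance, its cost has a simple description. Define
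$$k(d)=\int\min\big(|d(\zeta)|^2,\,T\big).$$
The noise has spectral level $T$. Thus $k(d)$ is, roughly, the number of frequency bins of width $1/T$ in which $d$ exceeds the noise, plus the energy of $d$ in the other bins.

\begin{theorem} \label{offline-thm}
For every $w$, with $d=Lw$,
$$\frac{\|w\|^2+k(d)}{4\beta}\le\OPT(w)\le\gamma^2\big(\|w\|^2+p\,k(d)\big).$$
\end{theorem}
\begin{proof}
Given $K$, set $H=-JK$, so that $Cx=(I-H)d-Hv$. At almost every frequency,
$$\E|Cx|^2=|(I-H)d|^2+T\|H\|_F^2.$$
The first term is at least $|d|^2/4$ if $\|H\|\le1/2$, and the second is at least $T/4$ otherwise. Integrating and using (\ref{beta}) gives the lower bound.

For a set $S$ of frequencies closed under conjugation, let $K_S=K_\infty\mathbf{1}_S$. By (\ref{gamma}), which holds frequency by frequency,
\begin{equation} \label{bandpass}
\cost(K_S,w)\le\gamma^2\Big(\|w\|^2+\int_{S^c}|d|^2+pT|S|\Big).
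\end{equation}
Taking $S=\{|d|^2>T\}$ gives the upper bound.
\end{proof}

\section{Derivation of the competitive measurement-feedback controller}
In view of (\ref{gamma}) and Theorem \ref{offline-thm}, our task is to estimate $d$ causally with squared error of order $\|w\|^2+(1+k(d))\log T$. We outline the idea before giving the construction.

When $k(d)$ is small, some causal LTI filter predicts $d$ well from the past of $z$. This filter may have $T$ taps, however, and the bound of Lemma \ref{rls-lemma} for $T$ noisy regressors is of order $T$. We could remove the noise by regressing on our own past estimates, but then their errors would be fed back without correction. We therefore regress on a third signal $f$. It follows our estimates, except in frequency bands where the accumulated residual is too large to be noise; in those bands it is pulled toward the measurements. We show that the error in $f$ is bounded in terms of the estimation error, and that little of it can collect in any one band. The predictor has small gain outside a few bands, so this loop is a contraction.

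Partition the unit circle into $M=\lceil T/\log T\rceil$ equal arcs $\Gamma_1,\ldots,\Gamma_M$. For a finite scalar sequence $r$, padded with zeros, define
$$\|r\|_i^2=\int_{\Gamma_i}|r(\zeta)|^2,\qquad \Psi(r)=\sum_{i=1}^M\big(\|r\|_i-\tau\big)_+^2,\qquad \tau=96\kappa\sqrt{\log T}.$$
Note that $\sum_i\|r\|_i^2=\|r\|^2$. Our filter takes a scalar sequence $z$, sets $f_t=0$ for $t<0$, and performs three steps at each time $0\le t<T$:
\begin{enumerate}
\item Compute $\hat d_t$ by RLS, with target $z_t$ and regressor $a_t=(32T)^{-1/2}(f_{t-1},\ldots,f_{t-T})^\top$.
\item Set $f_t=z_t-r_t$, where
$$r_t=\argmin_{x\in\mathbb{R}}\ (z_t-\hat d_t-x)^2+128\,\Psi(r_0,\ldots,r_{t-1},x).$$
\item Output $\tilde d_t=\hat d_t$ if $\sum_{j\le t}(z_j-\hat d_j)^2\le16T$, and $\tilde d_t=z_t$ otherwise.
\end{enumerate}
The filter depends only on $T$ and $\kappa$; we have not optimized its constants. Each time step requires $O(T^2)$ arithmetic operations and the minimization of one convex function of one variable. The controller $K_c$ runs the filter on each coordinate of $z$, sets $\tilde d_t=z_t$ for $t\ge T$, and plays $u=K_\infty\tilde d$.

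Our main result is the following.

\begin{theorem} \label{main-thm}
Under the assumptions of Section \ref{prelim-sec}, for every disturbance $w$,
$$\cost(K_c,w)\ \lesssim\ \|w\|^2+(1+k(Lw))\log T\ \lesssim\ (1+\OPT(w))\log T.$$
If a deterministic sequence $\bar v$, supported on the window, is added to the measurements of $K_c$, then the bounds increase by $O(\|\bar v\|^2)$. The constants depend only on $n,p,\kappa,\beta,\gamma$ and upper bounds on $\|A\|,\|B_w\|,\|C\|$.
\end{theorem}

We deduce it from a guarantee for the filter.

\begin{theorem} \label{filter-thm}
Run the filter on $z=d+\bar v+v$, where $d$ and $\bar v$ are deterministic real sequences, and measure errors on the window. Then $\E\|\tilde d-d\|^2\lesssim T+\|\bar v\|^2$. Suppose further that $d(\zeta)=P(\zeta)/\chi(\zeta)$, where $P$ and $\chi$ are real polynomials in $\zeta^{-1}$ such that
$$\deg P\le2T,\qquad \max_{|\zeta|=1}|P(\zeta)|\le T^\alpha,\qquad \chi(\zeta)=\prod_{i=1}^n(1-\lambda_i\zeta^{-1}),\quad |\lambda_i|\le1.$$
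Then, with a constant depending only on $n\ge0$, $\alpha\ge0$ and $\kappa$,
$$\E\|\tilde d-d\|^2\lesssim(1+k(d))\log T+\|\bar v\|^2.$$
\end{theorem}

The case $n=0$ covers every signal on the window of polynomially bounded size. For comparison, the best noncausal LTI smoother for $d$ has total error $\int T|d|^2/(T+|d|^2)\ge k(d)/2$.

The proof rests on two lemmas. The first describes the effect of step 2.

\begin{lemma} \label{correction-lemma}
Let $z=s+v$ with $s$ deterministic, and put $e=s-\hat d$ and $\varepsilon=s-f$ on the window. Then $\E\|e\|^2<\infty$ and
$$128\,\E\Psi(r)+\tfrac12\E\|\varepsilon\|^2\le\E\|e\|^2+O(\log T).$$
\end{lemma}
\begin{proof}
Let $\rho=f-\hat d$. Then $z-\hat d=r+\rho$, $r=\varepsilon+v$ and $e=\varepsilon+\rho$. The function $\psi_t(x)=\Psi(r_0,\ldots,r_{t-1},x)$ is convex and differentiable, and the optimality condition in step 2 is $\rho_t=64\psi_t'(r_t)$. Convexity gives $\psi_t(r_t)-\psi_t(0)\le\psi_t'(r_t)r_t$. The left-hand sides telescope, so
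\begin{equation} \label{passivity}
128\,\Psi(r)\le2\langle\rho,r\rangle=2\langle\rho,\varepsilon\rangle+2\langle\rho,v\rangle\le\|e\|^2-\|\varepsilon\|^2+2\langle\rho,v\rangle.
\end{equation}
In particular $\langle\rho,r\rangle\ge0$. Taking $\theta=0$ in (\ref{rls}), we get $\|r\|^2+\|\rho\|^2\le\|z-\hat d\|^2\le\|z\|^2$, so all of these signals have finite second moments.

It remains to bound $\E\langle\rho,v\rangle$. We first record a tail bound. Let $v_{<t}=(v_0,\ldots,v_{t-1})$. We can write $\|v_{<t}\|_i^2=v^\top\Pi v$, where $0\preceq\Pi\preceq I$ and $\tr\Pi\le T/M\le\log T$. If $\xi$ is an independent standard Gaussian vector, then
$$\E e^{v^\top\Pi v/(4\kappa^2)}=\E e^{\langle\Pi^{1/2}\xi,v\rangle/(\sqrt2\kappa)}\le\E e^{\xi^\top\Pi\xi/4}=\det(I-\Pi/2)^{-1/2}\le\sqrt T.$$
By Markov's inequality and the choice of $\tau$,
\begin{equation} \label{tail}
\Pr\big(\|v_{<t}\|_i>\tau/3\big)\le1/T.
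\end{equation}

Let $r_t^\circ$ and $\rho_t^\circ$ be the values that $r_t$ and $\rho_t$ would take if $v_t$ were replaced by zero. Both are independent of $v_t$. The residual $z_t-\hat d_t$ is 1-Lipschitz in $v_t$, and step 2 is a proximal map, so $|r_t-r_t^\circ|\le|v_t|$. Call arc $i$ \textit{active} if $\|(r_0,\ldots,r_{t-1},x)\|_i>\tau$ for some $x$ between $r_t^\circ$ and $r_t$, and let $n_t$ be the number of active arcs. Each term of $\Psi$ is a squared distance to a ball in $L^2(\Gamma_i)$, and a unit impulse has squared norm $1/M$ in that space. The derivative of each term of $\psi_t$ is therefore $(2/M)$-Lipschitz. Inactive terms vanish between $r_t^\circ$ and $r_t$, so
\begin{equation} \label{covariance}
\E[v_t\rho_t]=\E[v_t(\rho_t-\rho_t^\circ)]\le\frac{128}{M}\,\E[v_t^2n_t].
\end{equation}
Put $\varepsilon^\circ=(\varepsilon_0,\ldots,\varepsilon_{t-1},r_t^\circ)$. If arc $i$ is active, then one of $\|\varepsilon^\circ\|_i$, $|v_t|/\sqrt M$ and $\|v_{<t}\|_i$ exceeds $\tau/3$. Hence
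$$n_t\le\frac{9\|\varepsilon^\circ\|^2+9v_t^2}{\tau^2}+\#\{i:\|v_{<t}\|_i>\tau/3\}.$$
Since $|r_t^\circ|\le|\varepsilon_t|+2|v_t|$, we have $\E\|\varepsilon^\circ\|^2\le2\E\|\varepsilon\|^2+8$. The pair $(\varepsilon^\circ,v_{<t})$ is independent of $v_t$, so (\ref{tail}) gives $\E[v_t^2n_t]\le18\E\|\varepsilon\|^2/\tau^2+O(1)$. Summing (\ref{covariance}) over $t$,
$$2\E\langle\rho,v\rangle\le256\log T\Big(\frac{18\E\|\varepsilon\|^2}{\tau^2}+O(1)\Big)\le\tfrac12\E\|\varepsilon\|^2+O(\log T).$$
Substituting into (\ref{passivity}) completes the proof.
\end{proof}

The second lemma supplies the predictor with which RLS competes. Part (c) is what keeps the two logarithms from multiplying.

\begin{lemma} \label{predictor-lemma}
Let $d=P/\chi$ be as in Theorem \ref{filter-thm} and let $N=1+k(d)$. There is a $c>0$, depending only on $n$ and $\alpha$, such that if $N\log T\le cT$, then some real filter $\phi(\zeta)=\sum_{j\ge1}\phi_j\zeta^{-j}$ satisfies:
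\begin{enumerate}
\item[(a)] $|\phi|\le3$ almost everywhere on the circle;
\item[(b)] $\|d-\phi*d\|^2+T\|\phi\|^2\lesssim N\log T$;
\item[(c)] $|\phi|\le1/4$ almost everywhere outside $O(N)$ of the arcs $\Gamma_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
We identify $\omega$ with $e^{i\omega}$. Let $E=\{|d|^2>T\}$, so that $|E|\le N/T$. Set
$$\delta=\frac1{4T},\qquad q=\lceil(n+\alpha+1)\log T\rceil,\qquad R=q\delta.$$
For small $c$ we have $R<1$. Call $\omega$ \textit{quiet} if $|e^{i\omega}-\lambda_j|\ge2R$ for all $j$, and $E$ occupies a length less than $\delta$ in $[\omega-R,\omega+R]$. A $2R$-separated set of points violating the second condition has at most $2\pi|E|/\delta=O(N)$ elements. Choosing a maximal such set shows that the points which are not quiet lie in a union $U$ of $O(N)$ closed intervals, each of length $O(R)$. The set $E$ is symmetric under $\omega\mapsto-\omega$, and we may take $U$ to be symmetric as well.

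We first show that
\begin{equation} \label{quiet}
|d(\omega)|^2\lesssim T\log T\quad\text{at every quiet }\omega.
\end{equation}
Consider the nodes $\omega_j=\omega+(j-x)\delta$ for $-q<j\le q$. As $x$ runs over $[0,1]$, they sweep out $[\omega-R,\omega+R]$ once. The average number of nodes in $E$ is thus less than one, and we fix an $x$ for which there are none. Then
$$|P(\omega_j)|\le\sqrt T\,|\chi(\omega_j)|\le(3/2)^n\sqrt T\,|\chi(\omega)|.$$
Interpolate $P$, as a function of the angle, by an algebraic polynomial at these nodes. For $j\ge1$ the Lagrange weight of $\omega_j$ at $\omega$ has absolute value
$$\frac{x(1-x)}{j-x}\cdot\frac{\prod_{l=2}^q(l-1+x)(l-x)}{(q-j)!\,(q+j-1)!}\le\frac1j\prod_{l=2}^q\frac{(l-1/2)^2}{l(l-1)}\le\frac{e^{1/4}}{j}.$$
The case $j\le0$ is symmetric, so the absolute weights sum to $O(\log q)$. Bernstein's inequality gives $|P^{(2q)}|\le(2T)^{2q}T^\alpha$. By the Lagrange remainder formula, applied to the real and imaginary parts, the interpolation error at $\omega$ is at most
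$$2(2T\delta)^{2q}\,T^\alpha\frac{(q!)^2}{(2q)!}\le2T^{-n}\lesssim|\chi(\omega)|.$$
Dividing by $|\chi(\omega)|$ gives $|d(\omega)|\lesssim\sqrt T\log q$, which proves (\ref{quiet}).

We now construct the filter. Let $g=\log(|d|/\sqrt T)$ on $E\cap U$, and $g=0$ elsewhere. On $E$ we have
$$0\le g\le(\alpha+n)\log T+\sum_j\log_+\frac1{T|\zeta-\lambda_j|},$$
and each term of the sum has integral $O(1/T)$. Hence $g_0=\int g$ satisfies $g_0\lesssim N\log T/T$, and we choose $c$ so that $g_0\le1/10$. Let $b$ be the outer function on $|\zeta|>1$ with boundary values $e^{-g+i\tilde g}$, where
$$\tilde g(\omega)=\mathrm{p.v.}\int_{-\pi}^{\pi}\cot\Big(\frac{\omega-\omega'}2\Big)g(\omega')\,\frac{d\omega'}{2\pi}.$$
Then $|b|\le1$ and $b(\infty)=e^{-g_0}$, and $b$ has real coefficients because $g$ is even. The filter $\phi=1-e^{g_0}b$ is strictly causal and satisfies (a).

For (b), we have $\|\phi\|^2=e^{2g_0}\|b\|^2-1\lesssim g_0$. The function $|bd|^2$ equals $T$ on $E\cap U$, is $O(T\log T)$ on $E\setminus U$ by (\ref{quiet}), and equals $\min(|d|^2,T)$ off $E$. Thus $\int|bd|^2\lesssim N\log T$. The rational function $d$ has no poles in $|\zeta|>1$, so $bd$ lies in the Hardy space $H^s$ for small $s>0$. A function in $H^s$ with square-integrable boundary values lies in $H^2$ \cite{duren}. Parseval's identity now gives $\|d-\phi*d\|^2=e^{2g_0}\int|bd|^2\lesssim N\log T$.

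For (c), Kolmogorov's inequality $|\{|\tilde g|>a\}|\lesssim a^{-1}\int|g|$ \cite{katz} shows that $\{|\tilde g|>1/10\}$ has measure $O(N\log T/T)$. Since $g\ge0$ and the cotangent is decreasing, $\tilde g$ is monotone on each of the $O(N)$ intervals forming the complement of $U$. Therefore $U\cup\{|\tilde g|>1/10\}$ is a union of $O(N)$ intervals of total measure $O(N\log T/T)$, and it meets $O(N)$ arcs $\Gamma_i$. Outside this set, $|\phi|=|1-e^{g_0+i\tilde g}|\le e^{1/5}-1<1/4$.
\end{proof}

With these lemmas we can prove both theorems.

\begin{proof}[Proof of Theorem \ref{filter-thm}]
Step 3 ensures that $\|\tilde d-z\|^2\le16T$. This proves the first claim, and also the second when $N\log T>cT$. Otherwise, take $\phi$ from Lemma \ref{predictor-lemma}. Let $s=d+\bar v$, define $e$ and $\varepsilon$ as in Lemma \ref{correction-lemma}, and let $\eta=s-\phi*f$. All signals are restricted to the window. Put $D=N\log T+\|\bar v\|^2$.

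We first bound the determinant in Lemma \ref{rls-lemma}. Let $\mathcal{B}$ be the $T\times T$ lower triangular Toeplitz matrix of $1-\phi$, which has determinant one. Each of the $T$ columns of $\sqrt{32T}\,\mathcal{B}\mathcal{A}$ is a delayed, truncated copy of $f-\phi*f=\eta-\varepsilon$. Applying $\log\det X\le\tr X-T$ to $X=\mathcal{B}(I+\mathcal{A}\mathcal{A}^\top)\mathcal{B}^\top$ gives
$$\log\det(I+\mathcal{A}\mathcal{A}^\top)\le\|\mathcal{B}\|_F^2-T+\|\mathcal{B}\mathcal{A}\|_F^2\le T\|\phi\|^2+\tfrac1{32}\|\eta-\varepsilon\|^2.$$
Lemma \ref{rls-lemma} with $\theta=\sqrt{32T}(\phi_1,\ldots,\phi_T)^\top$ therefore yields
\begin{equation} \label{loop1}
\E\|e\|^2\le34T\|\phi\|^2+\tfrac98\E\|\eta\|^2+\tfrac18\E\|\varepsilon\|^2.
\end{equation}

Next, $\eta=(s-\phi*s)+\phi*\varepsilon$, so $\|\eta\|^2\le O(D)+2\|\phi*\varepsilon\|^2$ by (a) and (b). Let $\mathcal{I}$ index the $O(N)$ exceptional arcs in (c). We have $\|\varepsilon\|_i\le(\|r\|_i-\tau)_++\tau+\|v\|_i$ and $\E\|v\|_i^2\le\log T$. Hence
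\begin{equation} \label{loop2}
\E\|\phi*\varepsilon\|^2\le\tfrac1{16}\E\|\varepsilon\|^2+9\sum_{i\in\mathcal{I}}\E\|\varepsilon\|_i^2\le\tfrac1{16}\E\|\varepsilon\|^2+27\,\E\Psi(r)+O(D).
\end{equation}
Combining (\ref{loop1}) and (\ref{loop2}), and then applying Lemma \ref{correction-lemma},
\begin{align*}
\E\|e\|^2&\le O(D)+61\,\E\Psi(r)+\tfrac{17}{64}\E\|\varepsilon\|^2\\
&\le O(D)+\tfrac{17}{32}\big(128\,\E\Psi(r)+\tfrac12\E\|\varepsilon\|^2\big)\le O(D)+\tfrac{17}{32}\E\|e\|^2.
\end{align*}
Since $\E\|e\|^2$ is finite, it is $O(D)$.

Finally, if the threshold in step 3 is ever exceeded, then $\|e+v\|>4\sqrt T$. In that case either $\|v\|\le\|e\|$ or $\|v\|>2\sqrt T$. So in all cases
$$\|\tilde d-s\|^2\le2\|e\|^2+\|v\|^2\mathbf{1}\{\|v\|^2>4T\}\le2\|e\|^2+(\|v\|^2-T)^2/T.$$
The last term has expectation $O(1)$, and $\|s-d\|=\|\bar v\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main-thm}]
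By (\ref{gamma}) and Theorem \ref{offline-thm}, it suffices to show that each coordinate of $d$ is estimated with expected squared error $O(\|w\|^2+(1+k(d))\log T+\|\bar v\|^2)$. If $\|w\|^2\ge T$, or if $T$ is bounded by a constant, this is the first claim of Theorem \ref{filter-thm}. Otherwise let $\chi(\zeta)=\det(I-\zeta^{-1}A)$. Then
$$\chi(\zeta)d(\zeta)=\zeta^{-1}C\operatorname{adj}(I-\zeta^{-1}A)B_w\,w(\zeta)$$
is a polynomial in $\zeta^{-1}$ of degree less than $T+n\le2T$. On the circle it is $O(\sqrt T\|w\|)=O(T)$, and hence at most $T^2$. The second claim of Theorem \ref{filter-thm} applies to each coordinate with $\alpha=2$, and passing to a coordinate does not increase $k$.
\end{proof}

\section{Lower bounds on the competitive ratio}
For a fixed stable system, the zero controller has a bounded competitive ratio \cite{gh22}. As soon as an eigenvalue reaches the unit circle, the logarithm in Theorem \ref{main-thm} becomes necessary, and so does the nonlinearity of $K_c$.

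\begin{theorem} \label{lower-thm}
In addition to the assumptions of Section \ref{prelim-sec}, suppose that the noise is Gaussian and that $A$ has an eigenvalue on the unit circle. There is a $c>0$, depending on the system, such that the following hold for all large $T$.
\begin{enumerate}
\item[(a)] There is a noncausal LTI controller $K_0$ such that every online controller $K$ has $\cost(K,w)\ge c\,(1+\cost(K_0,w))\log T$ for some $w$.
\item[(b)] Every linear online controller $K$ has $\cost(K,w)\ge c\,T^{2/5}(1+\OPT(w))$ for some $w$.
\end{enumerate}
In particular, the optimal ratio in Problem \ref{main-problem} is $\Theta(\log T)$.
\end{theorem}

The reason is that an online controller pays for all the information in its measurements.

\begin{lemma} \label{info-lemma}
Let the noise be Gaussian, and let $w$ be random and independent of it. Every online controller $K$ satisfies $\beta\,\E\cost(K,w)\ge\E\|w\|^2+2I(w;z)$, where $I(w;z)$ is the mutual information between $w$ and $z_0,\ldots,z_{T-1}$.
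\end{lemma}
\begin{proof}
Fix the controller's random seed. Then $y$ and $z$ determine each other on the window, so $I(w;z)=\sum_{t<T}I(w;y_t\mid y_{<t})$. Given $w$ and $y_{<t}$, the measurement $y_t$ has law $\mathcal{N}(Cx_t,I)$, whose relative entropy from $\mathcal{N}(0,I)$ is $|Cx_t|^2/2$. Hence $I(w;y_t\mid y_{<t})\le\E|Cx_t|^2/2$. Now apply (\ref{beta}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower-thm}]
Let $A\xi=\lambda\xi$ with $\lambda=e^{i\omega_0}$ and $\xi\neq0$, taking $\xi$ real if $\lambda$ is real. Detectability gives $C\xi\ne0$. Put $c_t=\operatorname{Re}(\lambda^tC\xi)$. Since $\lambda^tC\xi$ is a fixed linear combination of $c_t$ and $c_{t+1}$, we have $|c_t|^2+|c_{t+1}|^2\gtrsim1$.

Let $\ell=o(T)$ and $\nu_j=\pi j/T$. For $1\le j\le\ell$, define the orthonormal sequences $\sigma_j(t)=\sqrt{2/T}\sin(\nu_jt)$ on $0\le t\le T$, extended by zero. Given $\eta$ in their span, let
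$$w_t=(\eta_{t+1}-\eta_t)B_w^{-1}\operatorname{Re}(\lambda^{t+1}\xi).$$
This disturbance is supported on the window and produces $d_t=\eta_tc_t$. The first differences of the $\sigma_j$ are orthogonal and have norms at most $\nu_j$, so the first difference $\Delta\eta$ satisfies $\|\Delta\eta\|\le(\pi\ell/T)\|\eta\|$. Also
$$\|\eta\|^2\lesssim\sum_t\eta_t^2(|c_t|^2+|c_{t+1}|^2)\lesssim\|d\|^2+\|\Delta\eta\|^2.$$
For large $T$ we conclude that $\|w\|\lesssim(\ell/T)\|\eta\|$ and $\|d\|\gtrsim\|\eta\|$. If the coefficients of $\eta$ are independent $\mathcal{N}(0,a)$ variables with $a\ge1$, then Lemma \ref{info-lemma} and the formula for Gaussian mutual information give
\begin{equation} \label{online-lower}
\E\cost(K,w)\gtrsim\ell\log(1+a).
\end{equation}

For (a), take $\ell=a=\lfloor\sqrt T\rfloor$, so that $\E\|w\|^2\lesssim1$. Let $\Omega=2\pi\ell/T$, let $S$ be the set of frequencies within $\Omega$ of $\pm\omega_0$, and let $K_0=K_S$. The expression $\sigma_j(t+1)-2\cos(\nu_j)\sigma_j(t)+\sigma_j(t-1)$ vanishes except at $t=0$ and $t=T$, where its magnitude is $\sqrt{2/T}\sin\nu_j$. For $\Omega\le|\omega|\le\pi$, the transform of $\sigma_j$ is therefore bounded by
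$$\frac{\sqrt{2/T}\,\sin\nu_j}{|\cos\omega-\cos\nu_j|}\lesssim\frac{\Omega}{\sqrt T\,\omega^2}.$$
So $\sigma_j$ has energy $O(1/\ell)$ outside $[-\Omega,\Omega]$, and $\eta$ has expected energy $O(\ell)$ there. The transform of $d$ is a fixed combination of that of $\eta$ shifted by $\pm\omega_0$. Thus (\ref{bandpass}) gives $\E\cost(K_0,w)\lesssim\ell$, while (\ref{online-lower}) is of order $\ell\log T$.

For (b), take $\ell=\lfloor T^{4/5}\rfloor$ and let $w^{(j)}$ correspond to $\eta=\sqrt\ell\,\sigma_j$. Then $\|w^{(j)}\|^2\lesssim\ell^3/T^2\le\sqrt\ell$. Summing a geometric series shows that $\sigma_j$ has energy $O(1/\sqrt\ell)$ at distance more than $\sqrt\ell/T$ from $\pm\nu_j$. Applying (\ref{bandpass}) to the frequencies within $\sqrt\ell/T$ of $\pm\omega_0\pm\nu_j$ gives $\OPT(w^{(j)})\lesssim\sqrt\ell$. The average cost of a linear controller depends only on the second moments of $w$. A uniformly random $w^{(j)}$ has the same second moments as the Gaussian disturbance with $a=1$. By (\ref{online-lower}), $\cost(K,w^{(j)})\gtrsim\ell$ for some $j$.
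\end{proof}

\section{Time-varying systems and nonlinear benchmarks} \label{ltv-sec}
We close by asking what happens outside the LTI class. We use the finite-horizon model of \cite{gh21}: the matrices in (\ref{dynamics}) may vary with time, $x_0=0$, and the cost is
$$x_T^\top Q_Tx_T+\sum_{t<T}(x_t^\top Q_tx_t+|u_t|^2).$$
The noise is Gaussian. We make no stability assumption. We assume only that (\ref{beta}) holds for all $w$ and $u$, and that (\ref{gamma}) holds for some causal linear $K_\infty$, with $\beta,\gamma\ge1$. Lemma \ref{info-lemma} remains valid, with the same proof.

An offline controller is now any measurable map $K_0$ from $z$ to $u$. Define
$$\rho(K_0)=\inf_{K\text{ online}}\ \sup_w\frac{\cost(K,w)}{1+\cost(K_0,w)},$$
so that the online controller is allowed to know its benchmark. Let
$$\mathcal{G}=1+\log(1+\|L\|^2),\qquad \mathcal{C}=1+\max_{\Sigma\succeq0,\ \tr\Sigma=1}\log\det(I+L\Sigma L^\top).$$
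The maximum is twice the capacity of the channel $z=Lw+v$ at unit input energy.

\begin{theorem} \label{ltv-thm}
Every such system satisfies
$$\frac{\mathcal{G}}{3\beta\gamma^2}\le\sup_{K_0\text{ linear}}\rho(K_0)\le8\beta\gamma^2\mathcal{G},\qquad \frac{\mathcal{C}}{22\beta\gamma^2}\le\sup_{K_0}\rho(K_0)\le2\beta\gamma^2\mathcal{C}.$$
\end{theorem}
\begin{proof}
For the upper bounds we run RLS on the entries of $z$ in time order, with a fixed matrix $\mathcal{A}$, and feed the result to $K_\infty$.

Let $K_0$ be linear and let $H=-JK_0$. By (\ref{beta}),
$$\|w\|^2+\|(I-H)d\|^2+\|H\|_F^2\le\beta\cost(K_0,w).$$
Let $\Pi$ project onto the right singular vectors of $I-H$ with singular values at most $1/2$. Then $\|(I-\Pi)d\|\le2\|(I-H)d\|$. Each of these unit vectors has an image under $H$ of norm at least $1/2$, so $\Pi$ has rank at most $4\|H\|_F^2$. Apply Lemma \ref{rls-lemma} with $\mathcal{A}=\|L\|\Pi$ and $\theta=\Pi d/\|L\|$ (or $\theta=0$ if $L=0$). The estimation error is at most
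$$\|w\|^2+4\|(I-H)d\|^2+8\|H\|_F^2\log(1+\|L\|^2),$$
and (\ref{gamma}) gives the first upper bound.

For the first lower bound, let $w$ be a standard Gaussian multiple of a top right singular vector of $L$. Let $K_0$ project $z$ onto the corresponding left singular vector and then apply $K_\infty$. Its average cost is at most $2\gamma^2$. By Lemma \ref{info-lemma}, every online controller has average cost at least $\mathcal{G}/\beta$.

Now let $\Sigma$ attain the maximum $c=\mathcal{C}-1$, and let $W=L^\top(I+L\Sigma L^\top)^{-1}L$ be the gradient of the objective at $\Sigma$. Optimality gives $\|W\|\le\tr(W\Sigma)\le c$. With $\mathcal{A}=L\Sigma^{1/2}$ and the best $\theta$, Lemma \ref{rls-lemma} bounds the estimation error by $w^\top Ww+2c\le c\|w\|^2+2c$. The second upper bound follows from (\ref{gamma}) and $\|w\|^2\le\beta\cost(K_0,w)$.

For the second lower bound we use Shannon's random coding argument. Draw a codebook of $\lceil e^{c/4}\rceil$ independent disturbances $w^{(j)}\sim\mathcal{N}(0,4\Sigma)$, and let $w$ be uniform on it. The controller $K_0$ finds the signal $Lw^{(j)}$ nearest to $z$ and feeds it to $K_\infty$. Two such signals which differ by $\Delta$ are confused with probability at most $e^{-\|\Delta\|^2/8}$. We have
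$$\|\Delta\|^2e^{-\|\Delta\|^2/8}\le6e^{-\|\Delta\|^2/16},\qquad \E e^{-\|\Delta\|^2/16}=e^{-c/2}.$$
By a union bound, on average over the codebook, the decoder errs with probability at most $e^{-c/4}$ and has mean squared error at most $6$. So $K_0$ has average cost at most $10\gamma^2$. By Fano's inequality, the average of $I(w;z)$ is at least $(1-e^{-c/4})c/4-\log2\ge c/4-1.1$. For each codebook, Lemma \ref{info-lemma} gives
$$\beta\Big(\sup_{K_0'}\rho(K_0')\Big)\big(1+\E\cost(K_0,w)\big)\ge\E\|w\|^2+2I(w;z).$$
Averaging over codebooks, we obtain $11\beta\gamma^2\sup\rho\ge4+c/2-2.2\ge\mathcal{C}/2$.
\end{proof}

The capacity also shows why Problem \ref{main-problem} restricts the benchmarks to be time-invariant. For each $w$, projecting $z$ onto the line through $Lw$ and applying $K_\infty$ is a linear offline controller of cost at most $\gamma^2(\|w\|^2+1)$. Taking $w\sim\mathcal{N}(0,\Sigma)$ in Lemma \ref{info-lemma} shows that competing with all linear time-varying controllers at once requires a ratio of at least $\mathcal{C}/(3\beta\gamma^2)$.

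As an example, take $x_{t+1}=ax_t+u_t+w_t$ and $y_t=x_t+v_t$ with $Q_t=1$, for which $\beta$ and $\gamma$ are bounded independently of $T$. If $|a|<1$, then $\mathcal{G}$ and $\mathcal{C}$ are bounded. If $|a|>1$, then $\mathcal{G}=\Theta(T)$, so even one linear benchmark forces a ratio of order $T$. If $a=1$, the nonzero singular values $s_j$ of $L$ are of order $T/j$, so $\mathcal{G}=\Theta(\log T)$. Spreading the energy evenly over the first $\ell=\lfloor T^{2/3}\rfloor$ singular vectors gives $\mathcal{C}\gtrsim\ell$. Conversely, Hadamard's inequality and the bound $\log(1+bs^2)\le\ell b+\log(1+s^2/\ell)$ for $b\ge0$ give $\mathcal{C}\le1+\ell+\sum_j\log(1+s_j^2/\ell)\lesssim\ell$. On the integrator, therefore, one online controller is within $O(\log T)$ of all noncausal LTI controllers, while a single nonlinear offline controller can force a ratio of order $T^{2/3}$.

\begin{thebibliography}{99}
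\bibitem{aw01} K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \textit{Machine Learning}, 43, 2001.
\bibitem{cai99} T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \textit{Annals of Statistics}, 27, 1999.
\bibitem{dj94} D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \textit{Biometrika}, 81, 1994.
\bibitem{duren} P. Duren. \textit{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{gah11} D. Garber and E. Hazan. Universal MMSE filtering with logarithmic adaptive regret. arXiv:1111.1136, 2011.
\bibitem{gh21} G. Goel and B. Hassibi. Regret-optimal measurement-feedback control. In \textit{Learning for Dynamics and Control}, 2021. arXiv:2011.12785.
\bibitem{gh21c} G. Goel and B. Hassibi. Competitive control. arXiv:2107.13657, 2021.
\bibitem{gh22} G. Goel and B. Hassibi. Measurement-feedback control with optimal data-dependent regret. arXiv:2209.06425, 2022.
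\bibitem{gsv05} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \textit{IEEE Transactions on Information Theory}, 51, 2005.
\bibitem{hsh23} J. Hajar, O. Sabag, and B. Hassibi. Regret-optimal control under partial observability. arXiv:2311.06433, 2023.
\bibitem{hsk99} B. Hassibi, A. Sayed, and T. Kailath. \textit{Indefinite-Quadratic Estimation and Control}. SIAM, 1999.
\bibitem{jn09} A. Juditsky and A. Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. arXiv:0809.0814, 2008.
\bibitem{katz} Y. Katznelson. \textit{An Introduction to Harmonic Analysis}. Cambridge University Press, third edition, 2004.
\bibitem{lw86} T. L. Lai and C. Z. Wei. Extended least squares and their applications to adaptive control and prediction in linear systems. \textit{IEEE Transactions on Automatic Control}, 31, 1986.
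\bibitem{md08} N. Martins and M. Dahleh. Feedback control in the presence of noisy channels: ``Bode-like'' fundamental limitations of performance. \textit{IEEE Transactions on Automatic Control}, 53, 2008.
\bibitem{mw09} T. Moon and T. Weissman. Universal FIR MMSE filtering. \textit{IEEE Transactions on Signal Processing}, 57, 2009.
\bibitem{ost24} D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.
\bibitem{ssh20} M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. arXiv:2001.09254, 2020.
\end{thebibliography}

\end{document}
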